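# A Sharp Packing Law for Random Projection Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The random projection tree of Dasgupta and Freund partitions a data set by randomly oriented hyperplanes. We prune it at data diameter $r$ and count the cells that meet the data in a ball of diameter $R$. For data of doubling dimension $d$ and $R\le r$, the logarithm of the worst-case expected count has exact order

$$\min\{d^{3/2}R/r,\ d\,(R/r)^{2/3}\}.$$

For $R\ge r$ the expected count is at most $(CR/r)^d$, where the previous bound was quasi-polynomial in $R/r$. This settles the packing and aspect-ratio problems of Dhesi and Kar, and the worst-case aspect ratio is $\Theta(d^{3/2})$.

As a consequence, the tree with its original splitting rule gives a tuning-free regressor with the minimax rate $n^{-2\alpha/(2\alpha+k)}$ for $\alpha$-Hölder targets, $\alpha\le1$, on doubling sets of covering dimension $k$. Without any doubling assumption, the same rate holds up to a factor $(\log n)^{3\alpha}$. No bound depends on the ambient dimension.

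## 1 Introduction

Large data sets often have many coordinates and few degrees of freedom, so one wants learning methods whose cost reflects only the latter. Spatial partition trees are natural candidates, because a query is processed by following a single path. Two families are in common use. *Axis-parallel trees* have cells with a well-understood geometry, but their guarantees depend on the ambient dimension $D$. *Random projection (RP) trees* cut along random directions. Dasgupta and Freund (2008) showed that, on data of doubling dimension $d$, their RPTree-Max rule halves the radius of the data in all cells within $O(d\log d)$ levels with probability $1/2$, whatever $D$ is.

For many applications, the decisive quantity is the number of cells. A *packing lemma* bounds the number of disjoint cells of size greater than $r$ that meet a ball of size $R$. Suitable box decompositions achieve order $(R/r)^D$ for fixed $D$ (Arya et al., 1998). For RP trees, Dhesi and Kar (2010, Theorem 13) proved the bound

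$$(R/r)^{O(d\log d\,\log(dR/r))}$$

with probability greater than $1/2$. They also showed that the smallest cell containing the data in a given ball is, with constant probability, at most $O(d^{3/2}\log d)$ times larger than the ball. They called this factor the effective aspect ratio. Their concluding section asks for a packing bound that is polynomial in $R/r$, and for better dependence on $d$ in both results.

Regression shows a similar loss. Kpotufe (2009a) and Kpotufe and Dasgupta (2012) obtained the rate $n^{-2/(2+O(d\log d))}$ for Lipschitz targets with a variant of the RP tree. A metric method attains the exponent $2/(2+d)$ (Kpotufe, 2009b). The loss arises from bounding the number of cells by $2^{\text{depth}}$, which moves every constant in a depth bound into the exponent of the rate.

In this paper we count the cells directly, without changing the splitting rule. The results are as follows.

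*(i)* We determine the packing behavior at all scales. For $R\le r$ there are matching upper and lower bounds, with a transition at $R/r\asymp d^{-3/2}$. In particular, the aspect ratio has exact order $d^{3/2}$.

*(ii)* For $R\ge r$, the expected count is within a factor $e^{O(d)}$ of the covering number, on every data set. This factor does not grow with the number of scales that the tree traverses, and it cannot be reduced to $e^{o(d)}$.

*(iii)* The resulting regressor has the minimax exponent of the covering dimension, which may be much smaller than the doubling dimension. The latter enters only through a polynomial prefactor.

Section 2 describes the tree and the regressor. Section 3 states the main results, and Section 4 presents the estimates behind them. All proofs are collected in Section 5, and Section 6 concludes.

## 2 Establishment of the Main Algorithm

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

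For $A\subset\mathbb R^D$, let $\mathcal N(A,r)$ be the least number of sets of diameter at most $r$ that cover $A$. The *doubling dimension* $\dim A$ is the least $d\ge1$ such that, for every ball $B$, the set $A\cap B$ can be covered by at most $2^d$ balls of half the radius. It is monotone under inclusion, and $\dim A\le\log_2|A|$ when $|A|\ge2$.

For finite $A$, the Gaussian width is $w(A):=\mathbb E\max_{x\in A}\langle g,x\rangle$, where $g\sim N(0,I_D)$. If $\dim A\le d$ and $\operatorname{diam}A\le R$, then

$$\mathcal N(A,r)\le(4R/r)^d\quad(0<r\le R),\qquad w(A)\le C_0R\sqrt d. \tag{1}$$

The first inequality follows by iterating the definition. The second follows from the first by Dudley's entropy bound (Vershynin, 2018, Chapter 8). Finally, we put

$$\psi(\tau):=\min\{\tau,\tau^{2/3}\}.$$

### 2.2 Random Projection Trees

Let $S\subset\mathbb R^D$ be a finite ordered data set, possibly with repetitions. To each word $v$ over $\{-,+\}$, of length $|v|$, attach a direction $\theta_v$ and a variable $\xi_v$ uniform on $[-1,1]$. All these variables are independent. The directions are either all uniform on the sphere of radius $\sqrt D$ or all standard Gaussian. Our results hold in both cases.

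The root has the cell $\mathbb R^D$. For a node $v$ with cell $V_v$, put $S_v:=S\cap V_v$. Its *data diameter* is $\Delta_v:=\operatorname{diam}S_v$, which is zero if $S_v$ is empty. A node with $\Delta_v=0$ is not split. Otherwise, let $x_v$ be the first point of $S_v$ and set

$$\rho_v:=\max_{x\in S_v}\|x-x_v\|,\qquad b_v:=\operatorname{median}\{\langle\theta_v,x\rangle:x\in S_v\}+6\rho_v\xi_v.$$

Note that $\Delta_v/2\le\rho_v\le\Delta_v$. The children of $v$ have the cells

$$V_{v-}:=V_v\cap\{x:\langle\theta_v,x\rangle\le b_v\},\qquad V_{v+}:=V_v\setminus V_{v-}.$$

This is the RPTree-Max rule with the projections multiplied by $\sqrt D$. It commutes with rescaling of the data. It also has the *branching property*: given the variables at the strict ancestors of $v$, the subtree at $v$ is an RP tree on $S_v$, restricted to $V_v$.

The *$r$-pruned tree* stops at the first node with $\Delta_v\le r$ on each path. It is almost surely finite by Lemma 8 below. We denote its set of leaves by $\mathcal P_r$ and define

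$$K_r(A):=\#\{v\in\mathcal P_r:V_v\cap A\ne\emptyset\}.$$

Every cell of data diameter greater than $r$ is a union of cells of $\mathcal P_r$. Hence $K_r(A)$ also bounds the size of any disjoint family of such cells that meet $A$. The quantity studied by Dhesi and Kar corresponds to $A=S\cap B$ for a ball $B$.

### 2.3 The Tree Regressor

Take three independent blocks of $n$ i.i.d. copies of $(X,Y)$. Grow the tree on the covariates $S=\{X_1,\dots,X_n\}$ of the first block.

A query $x$ descends the $r$-pruned tree, with the convention that if a child contains no point of $S$, the query goes to the other child. It reaches a leaf $v_r(x)$ that contains data. The level sets of $v_r$ partition $\mathbb R^D$ into $K_r(S)$ regions. On each region, let $f_r$ be the average of the second-block responses in that region, or $0$ if there are none.

Every pruned tree arises from one of the $n^2$ values $r=\|X_i-X_j\|$. The regressor $\hat f$ is the corresponding $f_r$ with the least squared error on the third block.

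## 3 Main Results and Statements

### 3.1 Upper Bounds for Packing

**Theorem 1.** *Let $S$ and $A$ be finite subsets of $\mathbb R^D$, each of doubling dimension at most $d$. Grow the tree on $S$ and let $r>0$.*

*(i) If $\operatorname{diam}A\le R\le r$, then*

$$\mathbb EK_r(A)\le\exp\big(C\psi(d^{3/2}R/r)\big).$$

*(ii) For every $\varepsilon\in(0,1]$,*

$$\mathbb EK_r(A)\le\mathcal N(A,\varepsilon r)\exp\big(C\psi(\varepsilon d^{3/2})\big).$$

*In particular, $\mathbb EK_r(A)\le(CR/r)^d$ whenever $\operatorname{diam}A\le R$ and $R\ge r$.*

By Markov's inequality, each bound holds with probability $1-\delta$ after division by $\delta$.

### 3.2 Lower Bounds and the Aspect Ratio

**Theorem 2.** *There are absolute constants $c,d_0,\tau_0>0$ with the following property. Let $d\ge d_0$ and $0<R\le r$, and put $\tau:=d^{3/2}R/r$. There exist a dimension $D$, a set $S\subset\mathbb R^D$ of at most $2^d$ points, and a ball $B$ of diameter $R$ such that $A:=S\cap B$ satisfies*

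$$\mathbb EK_r(A)\ge\exp\big(c\psi(\tau)\big).$$

*If $\tau\ge\tau_0$, then with probability at least $3/4$ there are at least $\exp(c\tau^{2/3})$ disjoint cells that meet $A$ and have data diameter greater than $2r$.*

Since $\dim S\le d$ here, Theorem 1(i) is sharp for every value of $R/r$, up to the constant in the exponent.

**Corollary 3.** *For $A\subset S$ with $0<\operatorname{diam}A\le R$, let $\Delta(A)$ be the data diameter of the smallest cell that contains $A$. If $\dim S\le d$, then*

$$\mathbb P\big(\Delta(A)>t\,d^{3/2}R\big)\le C/t,\qquad t\ge1.$$

*For all sufficiently large $d$, there are such sets $S$ and $A=S\cap B$, with $B$ a ball of diameter $R$, for which $\Delta(A)\ge c\,d^{3/2}R$ with probability at least $3/4$.*

### 3.3 Learning Rates for the Tree Regressor

Write $f^*(x):=\mathbb E(Y\mid X=x)$, and let $\mu$ be the law of $X$.

**Assumption A.** The covariate takes values in a Borel set $\mathcal X\subset\mathbb R^D$, and $|Y|\le M$. There are $k\ge1$, $\alpha\in(0,1]$ and $\Lambda,L>0$ such that

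$$\mathcal N(\mathcal X,r)\le(\Lambda/r)^k\quad(0<r\le\Lambda),\qquad |f^*(x)-f^*(x')|\le L\|x-x'\|^\alpha\quad(x,x'\in\mathcal X).$$

The assumption implies $\operatorname{diam}\mathcal X\le\Lambda$. It requires no density for $\mu$.

**Theorem 4.** *Let Assumption A hold, and put $d_n:=\min\{\dim\mathcal X,\log_2n\}$. There is an $n_0$, depending only on $\alpha$, $k$ and $L\Lambda^\alpha/M$, such that for all $n\ge n_0$,*

$$\mathbb E\|\hat f-f^*\|_{L_2(\mu)}^2\le C\Big(1+\frac{d_n}k\Big)^{3\alpha}(L\Lambda^\alpha)^{\frac{2k}{2\alpha+k}}\Big(\frac{M^2}n\Big)^{\frac{2\alpha}{2\alpha+k}}.$$

### 3.4 Comments and Discussions

First, $K_r(A)\ge\mathcal N(A,r)$ for every $A\subset S$. Theorem 1(ii) with $\varepsilon=1$ is therefore within $e^{Cd}$ of the truth on every data set. Theorem 2 with $R=r$ shows that an exponential factor is needed. The factor disappears on comparison with a slightly finer cover. Indeed, taking $d=\log_2n$ shows that *every* set of $n\ge2$ points satisfies

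$$\mathcal N(S,r)\le\mathbb EK_r(S)\le2\,\mathcal N\big(S,\ cr/\log^{3/2}n\big).$$

Second, a space of doubling dimension $d$ has random partitions of diameter $r$ that keep any given ball of radius $cr/d$ intact with probability $1/2$ (Gupta et al., 2003). By Corollary 3, the RP tree loses a factor of exact order $\sqrt d$ relative to this guarantee.

Third, by (1), the covering condition in Assumption A always holds with $k=\dim\mathcal X$ and $\Lambda=4\operatorname{diam}\mathcal X$. Theorem 4 thus replaces $O(d\log d)$ in the exponent by $d$, with an absolute leading constant and no logarithm. Its exponent is minimax optimal already for a $k$-dimensional cube (Stone, 1982). Verma et al. (2009) set the covering dimension aside because it gives no control of individual neighborhoods. Theorem 4 shows that this lack of control costs at most $(\log n)^{3\alpha}$.

Finally, several ingredients have precedents.

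- Tracking pairs of net points, and estimating the chance of separating a pair, come from Dasgupta and Freund (2008).
- The probability that one split cuts a small ball, and its summation over scales, come from Dhesi and Kar (2010).
- For data-independent tessellations, Plan and Vershynin (2014) combine a softened notion of separation with a Gaussian-width bound on the distance to a net. In that setting, a power $2/3$ appears in the count of separating hyperplanes by Dirksen et al. (2022).
- Our weighted sums over a tree are of the kind used for branching random walks (Biggins, 1977).
- The passage from data diameters to new queries follows Kpotufe (2009a) and uses the symmetrization of Vapnik and Chervonenkis (1971).

## 4 Error Analysis

### 4.1 Bounding the Effect of Splits and Paths

**Lemma 5.** *Condition on the variables at the strict ancestors of a node $v$ with $\Delta_v>0$.*

*(a) Given $\theta_v$, the threshold $b_v$ has a density bounded by $1/(6\Delta_v)$.*

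*(b) Fix a point $a$ within distance $\rho_v/25$ of $S_v$. With probability at least $3/4$ over $\theta_v$, every interval $I$ that contains $\langle\theta_v,a\rangle$ satisfies*

$$\mathbb P(b_v\in I\mid\theta_v)\ge\tfrac1{12}\min\{1,|I|/\rho_v\}.$$

For a word $v$, let $\Theta_v$ be the $|v|\times D$ matrix whose rows are the directions at the strict prefixes of $v$.

**Lemma 6.** *Let $U$ be a finite set of vectors of norm at most $\varepsilon$, with $w(U)\le\varepsilon\sqrt m$. Call a word $v$ of length $m$ regular if*

$$\max_{y\in U}\|\Theta_vy\|\le8\varepsilon\sqrt m.$$

*The expected number of irregular words of length $m$ is at most $e^{-m}$.*

Our counting device is the following quantity. For a node $v$ and a point $a$, let

$$Q_v(a):=\sum_{v'}\big(\langle\theta_{v'},a\rangle-b_{v'}\big)^2,$$

where the sum runs over the strict ancestors $v'$ at which $a$ violates the inequality that defines $V_v$. If $x\in V_v$, each of these thresholds lies between the projections of $a$ and $x$. Therefore

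$$Q_v(a)\le\|\Theta_v(x-a)\|^2,\qquad x\in V_v. \tag{2}$$

We give $v$ the weight $\exp(-\beta^2Q_v(a))$. Lemma 5 controls the total weight. Lemma 6 and (2) bound from below the weight of almost every cell that contains one of the relevant points near $a$. Together they bound the number of such cells.

### 4.2 Bounding the Number of Cells in One Stage

In this subsection, $\dim S\le d$ and $\Delta:=\operatorname{diam}S>0$. A node is *active* if $\Delta_v\ge\Delta/2$. It is an *exit* if it is not active and its parent is. Let $Z_m$ be the number of active nodes of depth $m$.

**Proposition 7.** *There are absolute constants $C_1,\lambda>0$ such that $\mathbb EZ_m\le e^{-2\lambda m}$ for all $m\ge C_1d$.*

In particular, the cells of the exits almost surely form a finite partition of $\mathbb R^D$.

**Lemma 8.** *If $\Delta\le2^jr$ for an integer $j\ge0$, then $\mathcal P_r$ contains a node of depth greater than $m$ with probability at most $\exp(Cdj-\lambda m)$.*

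The next proposition is the central estimate. Its exponent decays as a power of $\varepsilon$, so the losses at different scales are summable.

**Proposition 9.** *Let $A$ be finite, with $\dim A\le d$ and $\operatorname{diam}A\le\varepsilon\Delta$ for some $\varepsilon\in(0,1]$. The number $J(A)$ of exits whose cells meet $A$ satisfies*

$$\mathbb EJ(A)\le\exp\big(C_2\psi(\varepsilon d^{3/2})\big).$$

### 4.3 Bounding the Number of Cells from Below

Let $m\ge256$ be an integer, $N:=4^m$ and $0<\varepsilon\le1/64$. Take an orthonormal basis $e_1,\dots,e_N,e'_1,\dots,e'_N$ of $\mathbb R^{2N}$, and put

$$A:=\{\varepsilon e_i:i\le N\},\qquad S:=A\cup\{a+e'_j:a\in A,\ j\le N\}. \tag{3}$$

Then $|S|\le2^{4m+1}$ and $\operatorname{diam}S\le2$. The next two lemmas concern the tree grown on this set.

**Lemma 10.** *With probability at least $9/10$, every node of depth at most $m$ whose cell meets $A$ has data diameter at least $1$.*

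Call a split *$T$-balanced* if each child receives at least a fraction $e^{-7T^2}$ of the node's points of $A$.

**Lemma 11.** *Let $T\ge4$. Condition on the variables at the strict ancestors of a node that contains at least $100e^{7T^2}$ points of $A$. Its split is $T$-balanced with probability at least $\min\{1,\varepsilon T\}/24$.*

### 4.4 Bounding the Approximation and Sample Error Terms

In the setting of Section 2.3, let $z_r(x)$ be the first point of $S_{v_r(x)}$. Below, $X$ is a new observation.

**Proposition 12.** *Let Assumption A hold and let $n\ge2$. There is an absolute constant $C_3\ge1$ such that, with $\kappa:=C_3(1+d_n/k)^{3/2}$ and for all $\Lambda/n\le r\le R\le\Lambda$,*

$$\mathbb EK_r(S)\le\Big(\frac{\kappa\Lambda}r\Big)^k,\qquad \mathbb P\big(\|X-z_r(X)\|>2R\big)\le\frac{C\log^3n}n\Big(\frac{\kappa\Lambda}R\Big)^k.$$

The sample error is controlled by a standard bound for histograms.

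**Lemma 13.** *Let $|Y|\le M$ and fix a partition into $K$ regions. Let $f$ average the responses of $n$ i.i.d. observations on each region, with value $0$ on empty regions. For every $h$ that is constant on each region,*

$$\mathbb E\|f-f^*\|_{L_2(\mu)}^2\le\|h-f^*\|_{L_2(\mu)}^2+3M^2K/n.$$

## 5 Proof

Under both laws of the directions, $\mathbb E\langle\theta,y\rangle^2=\|y\|^2$ and $\mathbb E\langle\theta,y\rangle^4\le3\|y\|^4$. Moreover, we can write $\theta=g/\sigma$, where $g$ is standard Gaussian and $\sigma$ is either $1$ or $\|g\|/\sqrt D$. In both cases $\sigma$ is independent of $\theta$, with $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4\le3$. Hölder's inequality gives $\mathbb E\sigma\ge1/\sqrt3$, and so

$$\mathbb E(g\mid\theta)=\gamma\theta\quad\text{for a constant }\gamma\ge1/2. \tag{4}$$

**Proof of Lemma 5.** Given $\theta_v$, the threshold is uniform on an interval of length $12\rho_v\ge6\Delta_v$. This proves (a).

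Let $s$ be the median of the projections. At least half of the projections are at least as far from $\langle\theta_v,x_v\rangle$ as $s$ is. Hence

$$\mathbb E\big(s-\langle\theta_v,x_v\rangle\big)^2\le\frac2{|S_v|}\sum_{x\in S_v}\|x-x_v\|^2\le2\rho_v^2.$$

Since $\|a-x_v\|\le1.04\rho_v$, the $L_2$ norm of $s-\langle\theta_v,a\rangle$ is at most $(\sqrt2+1.04)\rho_v\le2.5\rho_v$. Thus $|s-\langle\theta_v,a\rangle|\le5\rho_v$ with probability at least $3/4$.

On this event, the support of $b_v$ contains all numbers within $\rho_v$ of $\langle\theta_v,a\rangle$. It therefore meets $I$ in length at least $\min\{\rho_v,|I|\}$, which proves (b). ∎

**Proof of Lemma 6.** For an $m\times D$ matrix $G$, put $F(G):=\max_{y\in U}\|Gy\|$. This is a seminorm, and it is $\varepsilon$-Lipschitz in the Frobenius norm. For standard Gaussian $G$, the Gaussian Chevet inequality and Gaussian concentration (Vershynin, 2018) give

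$$\mathbb EF(G)\le w(U)+\varepsilon\sqrt m\le2\varepsilon\sqrt m,\qquad \mathbb Ee^{s(F(G)-\mathbb EF(G))}\le e^{s^2\varepsilon^2/2}.$$

For a fixed word $v$, the rows of $\Theta_v$ are independent. Coupling them with the rows of $G$ as in (4), we get $F(\Theta_v)/2\le\mathbb E(F(G)\mid\Theta_v)$. By Jensen's inequality, for $s>0$,

$$\mathbb Ee^{sF(\Theta_v)/2}\le\exp\big(2s\varepsilon\sqrt m+s^2\varepsilon^2/2\big).$$

Markov's inequality with $s=2\sqrt m/\varepsilon$ shows that $v$ is irregular with probability at most $e^{-2m}$. Finally, $2^me^{-2m}\le e^{-m}$. ∎

**Proof of Proposition 7.** Rescale so that $\Delta=1$. By Lemma 5(a), for an active node $v$, a fixed point $a$ and $\beta>0$,

$$\mathbb E\Big(e^{-\beta^2(\langle\theta_v,a\rangle-b_v)^2}\ \Big|\ \text{strict ancestors}\Big)\le\frac{\sqrt\pi}{3\beta}\le\frac1\beta. \tag{5}$$

Set $p:=1/2500$, $\beta:=4/p$ and $\varepsilon:=\sqrt p/(23\beta)$. Then $\varepsilon\le1/100$ and $128\beta^2\varepsilon^2\le p/4$. By (1), there are a subset $S_0\subset S$ of at most $(4/\varepsilon)^d$ points and a map $\pi:S\to S_0$ with $\|x-\pi(x)\|\le\varepsilon$.

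Fix $a,a'\in S_0$. Call $v$ *$(a,a')$-active* if $S_v$ contains points $x,x'$ with

$$\|x-x'\|\ge1/2,\qquad\pi(x)=a,\qquad\pi(x')=a'.$$

This property passes from a node to its parent, and every active node has it for some pair.

At an $(a,a')$-active node we have $1/4\le\rho_v\le1$ and $\|a-a'\|\ge0.48$, and Lemma 5(b) applies to $a$. By the Paley–Zygmund inequality,

$$\mathbb P\big(|\langle\theta_v,a-a'\rangle|\ge0.12\big)\ge\tfrac13\big(\tfrac{15}{16}\big)^2>0.29.$$

This event and the event of Lemma 5(b) occur together with probability at least $0.04$. The hyperplane at $v$ therefore separates $a$ from $a'$ with conditional probability at least $0.04\cdot0.12/12=p$.

Now define

$$W_m(a,a'):=\sum_{\substack{|v|=m\\ v\text{ is }(a,a')\text{-active}}}\exp\big(-\beta^2(Q_v(a)+Q_v(a'))\big).$$

When a node is split, the sum of its children's weights is its own weight multiplied by at most

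$$\mathbf 1\{a,a'\text{ are on the same side}\}+e^{-\beta^2(\langle\theta_v,a\rangle-b_v)^2}+e^{-\beta^2(\langle\theta_v,a'\rangle-b_v)^2}.$$

At an $(a,a')$-active node, (5) bounds the conditional mean of this factor by $1-p+2/\beta=1-p/2$. Hence $\mathbb EW_m(a,a')\le e^{-pm/2}$.

The set $U:=\{x-\pi(x):x\in S\}$ has $w(U)\le2w(S)\le2C_0\sqrt d$. Lemma 6 therefore applies when $m\ge4C_0^2d/\varepsilon^2$. By (2), a regular active node of depth $m$ contributes at least $\exp(-128\beta^2\varepsilon^2m)\ge e^{-pm/4}$ to some $W_m(a,a')$. Consequently,

$$\mathbb EZ_m\le e^{-m}+(4/\varepsilon)^{2d}e^{-pm/4}.$$

For a sufficiently large $C_1$, this is at most $e^{-pm/8}$ whenever $m\ge C_1d$. Take $\lambda:=p/16$. ∎

**Proof of Lemma 8.** Proposition 7 and the bound $Z_m\le2^m$ give

$$2e^\lambda\sum_{m\ge0}e^{\lambda m}\,\mathbb EZ_m\le H:=e^{Cd}.$$

Thus $H$ bounds the expected sum of $e^{\lambda|v|}$ over the active nodes, and also the expected sum over the exits.

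Let $\Phi_j$ be the supremum of $\mathbb E\sum_{v:\Delta_v>r}e^{\lambda|v|}$ over all data sets of dimension at most $d$ and diameter at most $2^jr$. Clearly $\Phi_0=0$. Every node is active or belongs to the subtree of an exit. The branching property therefore gives $\Phi_j\le H+H\Phi_{j-1}$, so $\Phi_j\le(2H)^j$.

The parent of a leaf of depth greater than $m$ contributes at least $e^{\lambda m}$ to the sum. Markov's inequality completes the proof. ∎

**Proof of Proposition 9.** We may assume that $A\ne\emptyset$ and $\Delta=1$. Put $\tau:=\varepsilon d^{3/2}$. By Proposition 7, we can choose an integer $m$ with

$$C_0^2d\le m\le Cd,\qquad\sum_{j\ge m}\mathbb EZ_j\le1/2. \tag{6}$$

*Case $\tau\le1$.* Say that an active node *divides* $A$ if both of its children meet $A$. Then $J(A)$ equals one plus the number of such nodes.

To divide $A$, the threshold must lie between the extreme projections of $A$. By Lemma 5(a), (4) and (1), this has conditional probability at most

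$$\tfrac13\,\mathbb E\Big(\max_{x\in A}\langle\theta,x\rangle-\min_{x\in A}\langle\theta,x\rangle\Big)\le\tfrac43w(A)\le\eta:=2C_0\varepsilon\sqrt d.$$

By induction, the expected number of active nodes of depth $j$ that meet $A$ is at most $(1+\eta)^j$. We use this for $j<m$, and (6) for $j\ge m$. Since $\eta m\le C\tau\le C$, we obtain

$$\mathbb EJ(A)\le1+\eta\big(me^{\eta m}+1/2\big)\le1+C\tau.$$

*Case $\tau>1$.* Fix $a\in A$ and put $\beta:=\varepsilon^{-2/3}$. Let $\mathcal T_j$ consist of the exits of depth at most $j$ and the active nodes of depth $j$. Then $\mathcal T_{j+1}$ is obtained from $\mathcal T_j$ by splitting its active nodes.

Give each node the weight $\exp(-\beta^2Q_v(a))$. In a split, one child keeps the parent's weight. The weight of the other is multiplied by the exponential in (5). Therefore

$$\mathbb E\sum_{v\in\mathcal T_m}e^{-\beta^2Q_v(a)}\le(1+1/\beta)^m\le e^{m/\beta}.$$

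By (1) and (6), Lemma 6 applies to $U:=A-a$. Extend each $v\in\mathcal T_m$ to a word $\bar v$ of length $m$ by appending minus signs. These words are distinct, because no node of $\mathcal T_m$ is an ancestor of another.

The rows of $\Theta_v$ are among those of $\Theta_{\bar v}$. So if $V_v$ meets $A$ and $\bar v$ is regular, then (2) gives $Q_v(a)\le64\varepsilon^2m$. It follows that

$$\mathbb E\#\{v\in\mathcal T_m:V_v\cap A\neq\emptyset\}\le e^{-m}+\exp\big(m/\beta+64\beta^2\varepsilon^2m\big)=e^{-m}+\exp\big(65m\varepsilon^{2/3}\big).$$

Every remaining exit is a child of an active node of depth at least $m$. By (6), the expected number of these is at most $1$. Since $d\varepsilon^{2/3}=\tau^{2/3}>1$, we conclude that

$$\mathbb EJ(A)\le2+\exp(65m\varepsilon^{2/3})\le\exp(C\tau^{2/3}).\qquad ∎$$

**Proof of Theorem 1.** For (i), we may assume that $R>0$. Put $\tau:=d^{3/2}R/r$. We show by induction on $j$ that, for all admissible $S$ and $A$ with $\operatorname{diam}S\le2^jr$,

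$$\mathbb EK_r(A)\le\exp\Big(C_2\sum_{i=0}^{j-1}\psi(2^{-i}\tau)\Big). \tag{7}$$

For $j=0$, the root is the only leaf. For $j\ge1$, we may assume that $\operatorname{diam}S>2^{j-1}r$. Proposition 9 with $\varepsilon=2^{1-j}R/r$ then gives

$$\mathbb EJ(A)\le\exp\big(C_2\psi(2^{1-j}\tau)\big).$$

Grow an $r$-pruned tree from each exit. The resulting cells partition $\mathbb R^D$ and have data diameter at most $r$, so they refine $\mathcal P_r$. Hence at least $K_r(A)$ of them meet $A$.

Each exit $v$ has $\Delta_v\le2^{j-1}r$. Given its strict ancestors, the induction hypothesis applies to $S_v$ and $A\cap V_v$. Summing over the exits that meet $A$ proves (7).

Since $\psi(2^{-i}\tau)\le2^{-2i/3}\psi(\tau)$, the sum in (7) is at most $3\psi(\tau)$. This proves (i).

For (ii), cover $A$ by $\mathcal N(A,\varepsilon r)$ subsets of diameter at most $\varepsilon r$, and apply (i) to each of them. The last assertion follows by taking $\varepsilon=1$ and using (1). ∎

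**Proof of Lemma 10.** Fix a word $v$ of length $m$. The signs of the entries of $\Theta_v$ are independent and uniform. The probability that none of the vectors $\Theta_ve'_j$ has the sign pattern $v$ is thus

$$(1-2^{-m})^N\le\exp(-2^m).$$

With probability at least $1-2^m\exp(-2^m)\ge9/10$, every word of length $m$ has a matching index $j$.

On this event, consider a node of depth at most $m$ whose cell contains some $a\in A$. Extend its word to length $m$ and take a matching $j$. Adding $e'_j$ preserves every inequality that defines the cell. The cell therefore contains both $a$ and $a+e'_j$. ∎

**Proof of Lemma 11.** Let $n_v:=|A\cap V_v|$, fix $a\in A\cap V_v$, and write $\theta_v=g/\sigma$. Each coordinate of $g$ exceeds $2T$ with probability

$$\phi\ge(2\pi)^{-1/2}e^{-(2T+1)^2/2}\ge2e^{-7T^2}.$$

Thus $n_v\phi\ge200$. Chebyshev's inequality gives the following failure probabilities.

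- At least $n_v\phi/2$ points $\varepsilon e_i\in V_v$ have $g_i>2T$, except with probability $4/(n_v\phi)\le0.02$.
- The same holds for $g_i<-2T$.
- We have $\sigma\le2$, except with probability $2/(9D)\le0.01$.
- We have $|\langle\theta_v,a\rangle|\le\varepsilon T$, except with probability $1/16$.

With probability at least $1/2$, all four events hold together with the event of Lemma 5(b). Every threshold in $I:=[-\varepsilon T,\varepsilon T]$ then gives a $T$-balanced split. Since $\rho_v\le2$, the threshold falls in $I$ with conditional probability at least $\min\{1,\varepsilon T\}/12$. ∎

**Proof of Theorem 2.** Rescale so that $r=1/32$. Use the construction (3) with

$$m:=\lfloor d/5\rfloor,\qquad\varepsilon:=R/2=\tau d^{-3/2}/64,$$

and let $B$ be the closed ball of radius $\varepsilon$ about the origin. For large $d_0$ we have $m\ge\max\{256,d/6\}$. Moreover, $|S|\le2^d$ and $S\cap B=A$.

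*Step 1: the probability of separating $A$.* Put $P:=\mathbb P(K_r(A)\ge2)$. For $0\le i<m$, let $F_i$ be the event that some node of depth $i$ contains all of $A$ and has data diameter at least $1$. If $K_r(A)=1$ and the event of Lemma 10 holds, then every $F_i$ holds. Hence $\mathbb P(F_i)\ge0.9-P$.

Apply Lemma 11 with $T=\sqrt m/4$, which is allowed because $N\ge100e^{7m/16}$. Given $F_i$, the node in question separates $A$ with probability at least $q_0:=\min\{1,\varepsilon\sqrt m/4\}/24$. These separation events are disjoint for different $i$, and each implies $K_r(A)\ge2$. Thus $P\ge mq_0(0.9-P)$, and

$$\mathbb EK_r(A)\ge1+P\ge1+\frac{0.9\,mq_0}{1+mq_0}\ge1+c\min\{1,\tau\}. \tag{8}$$

*Step 2: repeated separation.* Now put

$$T:=\varepsilon^{-1/3}\ge4,\qquad q:=\varepsilon^{2/3}/24,\qquad\ell:=\lfloor mq/2\rfloor.$$

Walk $m$ steps down from the root as follows. If the current split is $T$-balanced and fewer than $\ell$ coins have been tossed, toss a fair coin to choose the child. Otherwise, move to the child with more points of $A$, breaking ties by a fixed rule.

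Since $7T^2\ell\le7m/48$, we have $N2^{-m}\ge100e^{7T^2\ell}$. After $j\le\ell$ tosses, the number of points of $A$ in the current node is therefore at least

$$N2^{-m}e^{-7T^2j}\ge100e^{7T^2(\ell-j)}.$$

So the walk is well defined, and Lemma 11 applies whenever $j<\ell$. The number of tosses stochastically dominates $\min\{\ell,\operatorname{Bin}(m,q)\}$. By Chernoff's bound, it is less than $\ell$ with probability at most $e^{-mq/8}$.

By Markov's inequality, with probability at least $1-2e^{-mq/8}$ over the tree, the walk makes $\ell$ tosses with conditional probability at least $1/2$. Given the tree, each endpoint reached with $\ell$ tosses has probability exactly $2^{-\ell}$. There are then at least $2^{\ell-1}$ such endpoints. Their cells are disjoint and meet $A$. On the event of Lemma 10, they have data diameter at least $1>2r$.

Finally, $mq\ge\tau^{2/3}/2304$. For a sufficiently large $\tau_0$ and all $\tau\ge\tau_0$, we therefore have

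$$1-2e^{-mq/8}-\tfrac1{10}\ge\tfrac34,\qquad\tfrac34\,2^{\ell-1}\ge\exp(c\tau^{2/3}).$$

This proves both assertions for $\tau\ge\tau_0$. For $\tau<\tau_0$, the bound on the expectation follows from (8) after decreasing $c$. ∎

**Proof of Corollary 3.** Put $r:=td^{3/2}R$. If $\Delta(A)>r$, then $K_r(A)\ge2$. By Theorem 1(i), this has probability at most

$$\mathbb EK_r(A)-1\le e^{C/t}-1\le e^C/t.$$

For the converse, apply Theorem 2 with $\tau=\max\{\tau_0,1\}$, which is possible for large $d$. With probability at least $3/4$, two disjoint cells of data diameter greater than $2r$ meet $A$. Any cell containing $A$ is an ancestor of both. Hence $\Delta(A)>2r=2d^{3/2}R/\tau$. ∎

**Proof of Proposition 12.** Write $d:=d_n$ and $\varepsilon:=(1+d/k)^{-3/2}$. Then $\psi(\varepsilon d^{3/2})\le d\varepsilon^{2/3}\le k$. Partition $\mathcal X$ into at most $(\Lambda/(\varepsilon R))^k$ Borel sets $A_j$ of diameter at most $\varepsilon R$.

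Every set $S'$ of $n$ points in $\mathcal X$ has dimension at most $d$, and so does $S$. For fixed $S$ and $S'$, Theorem 1(i) gives

$$\mathbb E\sum_jK_R(S'\cap A_j)\le\Big(\frac{\Lambda}{\varepsilon R}\Big)^ke^{Ck}=\Big(\frac{\kappa\Lambda}R\Big)^k, \tag{9}$$

with $C_3:=e^C$. Taking $S'=S$ and $R=r$ proves the first assertion.

For the second, call the sets $V_v\cap A_j$ with $v\in\mathcal P_R$ *pieces*. Suppose that the piece $V_v\cap A_j$ containing $x$ also contains a point $y\in S$. All nodes on the path to $v$ then contain data, and $R\ge r$, so the query $x$ passes through $v$. Hence $z_r(x)\in S_v$, and

$$\|x-z_r(x)\|\le\|x-y\|+\Delta_v\le2R.$$

It remains to bound the probability that $X$ falls in a piece with no point of $S$.

By Lemma 8 and $R\ge\Lambda/n$, there is an integer $m\le C\log^2n$ such that $\mathcal P_R$ has depth at most $m$, except with probability $1/n$.

Condition on all the directions. Let $\mathcal C$ be the class of intersections of a set $A_j$ with half-spaces whose normals and orientations are prescribed by a word of length at most $m$, and whose thresholds are arbitrary. This class does not depend on the sample. It contains all pieces whenever $\mathcal P_R$ has depth at most $m$. On $2n$ indexed points, it has at most

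$$\Gamma:=2n\cdot2^{m+1}(2n+1)^m$$

nonempty traces.

Let $S'=\{X'_1,\dots,X'_n\}$ be an independent copy of $S$. Swap $X_i$ and $X'_i$ with probability $1/2$, independently for each $i$. This preserves the joint law. A fixed trace of at least $t$ points lies entirely in $S'$ after the swaps with probability at most $2^{-t}$.

Take $t:=\lceil\log_2(n\Gamma)\rceil\le C\log^3n$. Except with probability $1/n$, every member of $\mathcal C$ that misses $S$ contains fewer than $t$ points of $S'$. The number of pieces that meet $S'$ is the sum in (9). Counting the points of $S'$ that lie in pieces missing $S$, we obtain

$$n\,\mathbb P\big(\|X-z_r(X)\|>2R\big)\le t\,(\kappa\Lambda/R)^k+2.$$

This proves the second assertion. ∎

**Proof of Lemma 13.** Let $\bar f$ be the orthogonal projection of $f^*$ onto the functions that are constant on each region. Then

$$\|f-f^*\|_{L_2(\mu)}^2\le\|h-f^*\|_{L_2(\mu)}^2+\|f-\bar f\|_{L_2(\mu)}^2.$$

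A region of mass $p>0$ receives $\nu\sim\operatorname{Bin}(n,p)$ observations. Its expected contribution to the last term is at most

$$pM^2\Big(\mathbb E\frac2{\nu+1}+(1-p)^n\Big)\le\frac{2M^2}{n+1}+\frac{M^2}n.$$

Summing over the regions gives the result. ∎

**Proof of Theorem 4.** Define $r$ by

$$L^2r^{2\alpha}=\frac{M^2}n\Big(\frac{\kappa\Lambda}r\Big)^k,\qquad\text{that is,}\qquad\frac r\Lambda=\Big(\frac{\kappa^kM^2}{nL^2\Lambda^{2\alpha}}\Big)^{\frac1{2\alpha+k}}. \tag{10}$$

Since $1\le\kappa\le C\log^{3/2}n$ and $2\alpha+k>1$, we have $\Lambda/n\le r\le\Lambda$ for $n\ge n_0$.

Condition on the tree and apply Lemma 13 with $h=f^*\circ z_r$. Together with Proposition 12 and (10), this gives

$$\mathbb E\|f_r-f^*\|_{L_2(\mu)}^2\le L^2\,\mathbb E\|X-z_r(X)\|^{2\alpha}+3L^2r^{2\alpha}.$$

Put $R_j:=2^jr$. Since $\|X-z_r(X)\|\le\Lambda$, Proposition 12 and (10) also give

$$\begin{aligned}
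\mathbb E\|X-z_r(X)\|^{2\alpha}
&\le(2r)^{2\alpha}+\sum_{j\ge0:\,R_j\le\Lambda}(4R_j)^{2\alpha}\,\mathbb P\big(\|X-z_r(X)\|>2R_j\big)\\
&\le r^{2\alpha}\Big(4+\frac{CL^2\log^3n}{M^2}\sum_{j\ge0:\,R_j\le\Lambda}R_j^{2\alpha}(r/R_j)^k\Big).
\end{aligned}$$

The last sum has at most $1+\log_2n$ terms, each at most $\Lambda^{2\alpha}(r/\Lambda)^{\min\{2\alpha,k\}}$. By (10), $r/\Lambda$ decays polynomially in $n$. The bracket is therefore at most $5$ for $n\ge n_0$, where $n_0$ depends only on $\alpha$, $k$ and $L\Lambda^\alpha/M$. Hence

$$\mathbb E\|f_r-f^*\|_{L_2(\mu)}^2\le8L^2r^{2\alpha}\le8\kappa^{2\alpha}(L\Lambda^\alpha)^{\frac{2k}{2\alpha+k}}\Big(\frac{M^2}n\Big)^{\frac{2\alpha}{2\alpha+k}}. \tag{11}$$

We finally use the hold-out inequality of Györfi et al. (2002, Theorem 7.1). Suppose that $|Y|\le M$ and that $q$ fixed candidates are bounded by $M$. The candidate with the least squared error on $n$ independent observations has expected squared $L_2(\mu)$ error at most twice that of the best candidate, plus $CM^2(1+\log q)/n$.

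Given the tree and the first two blocks, $f_r$ is one of our $n^2$ candidates. Therefore

$$\mathbb E\|\hat f-f^*\|_{L_2(\mu)}^2\le2\,\mathbb E\|f_r-f^*\|_{L_2(\mu)}^2+\frac{CM^2\log n}n.$$

After enlarging $n_0$, the last term is bounded by the right-hand side of (11). Since $\kappa^{2\alpha}\le C_3^2(1+d_n/k)^{3\alpha}$, the theorem follows. ∎

## 6 Conclusion

We have determined how the random projection tree fragments a set of low intrinsic dimension. A ball much smaller than $r/d^{3/2}$ is likely to stay in one cell. A ball of diameter $R$ between $r/d^{3/2}$ and $r$ meets $\exp(\Theta(d(R/r)^{2/3}))$ cells in expectation in the worst case. For larger balls, the count follows the covering number up to a factor $e^{O(d)}$. Because the losses at different scales are summable, the original splitting rule is sufficient for minimax regression.

The absolute constants in our proofs are large, and the lower bound uses an ambient dimension exponential in $d$. We do not know whether the prefactor $(1+d_n/k)^{3\alpha}$ in Theorem 4 is necessary, or whether the same bound holds without sample splitting.
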